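# A Short Proof of the Local Convergence of the Byrd-Schnabel Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coleman and Liao proved that a reduced Hessian algorithm of Byrd and Schnabel, with the DFP or BFGS update and bounded scaling factors, converges at a 2-step Q-superlinear rate. They assume Lipschitz second derivatives, independent constraint gradients, second-order sufficiency, and a good initial point and matrix. This note gives a short, self-contained proof under the same assumptions. Up to a controlled remainder, an iteration multiplies the error by a fixed matrix whose square is zero. In a norm adapted to that matrix, one decreasing quantity yields the bound on the Hessian approximations, the convergence and the rate. The 1-step Q-superlinear convergence of the midpoints in a variant of the algorithm follows in a few more lines.

**Key words.** constrained optimization, reduced Hessian, quasi-Newton update, superlinear convergence, Lyapunov function.

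## 1 Introduction

Reduced Hessian methods solve the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $f:R^n\to R$, $c:R^n\to R^t$ and $t<n$, by approximating curvature only along the constraints. Write $A(x)$ for the $n\times t$ matrix of constraint gradients and $L(x,\lambda)=f(x)-c(x)^T\lambda$ for the Lagrangian. The matrix to be approximated is $Z^T\nabla_x^2L\,Z$, where the columns of $Z$ form an orthonormal basis of $null(A^T)$. Byrd and Schnabel [4] showed how to make the iterates independent of the basis. Coleman and Liao [7, Theorem 3.7] proved local 2-step Q-superlinear convergence for one of the resulting algorithms.

The proof in [7] imports its main steps. It takes a 2-step contraction lemma and a criterion for 2-step superlinear convergence from Coleman and Conn [6]. It takes a bounded deterioration estimate and the analysis of its limit from Dennis and Moré [8]. For the induction that ties these together it refers to [6] and to Broyden, Dennis and Moré [1].

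The proof given here uses only calculus and linear algebra. There are three simplifications.

- The update is analyzed only for exact secant data, where one block computation handles both DFP and BFGS. Smoothness of the update formula then absorbs the secant error and the change of null space together.
- One recurrence for the error replaces both the contraction lemma and the superlinear convergence criterion. In a suitable norm the error halves at every step.
- One inequality, $V_{k+1}\le V_k-\theta_k^2$, closes the induction and shows that the Hessian error $\theta_k$ along the step tends to zero.

Each ingredient has precedents. The weighted Frobenius norm comes from [1, 8], and Griewank and Toint [9] extended that analysis to the convex Broyden class. Inequalities like Lemma 3.1 appear in Jin and Mokhtari [10, Lemmas 3.3, 4.1 and 4.2]. The nilpotent matrix expresses the mechanism behind Powell's 2-step theorem [13], and adapting a norm to an iteration matrix is a standard device [12]. Kovalev, Gower, Richtárik and Rogozin [11] used a Lyapunov function of the same form as $V_k$, a squared matrix error plus an unsquared distance, for a randomized BFGS method without constraints. What this note adds is the short argument obtained by combining these ideas. For reduced Hessian BFGS methods with line searches, which are not treated here, see Byrd and Nocedal [3].

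Section 2 states the algorithm and section 3 proves the theorem. The auxiliary bound $2\delta$ on the Hessian error is proved in the weighted norm; an example shows that the version printed in [7] fails if it is read in the 2-norm. Section 4 treats the variants considered in [7].

## 2 The Byrd-Schnabel algorithm

Throughout, $\|\cdot\|$ is the 2-norm, $A_k=A(x_k)$, and $Z_k$ is an orthonormal basis of $null(A_k^T)$. For symmetric $B$, let $\mathcal U(B;s,y)$ be either the DFP or the BFGS update:

$$\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}
\qquad\text{or}\qquad
B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

We set $\mathcal U(B;0,0)=B$, so that the update is skipped when $s_k=0$ below.

**Algorithm**

0. Choose $x_0$ and an invertible $B_0=Z_0^TQZ_0$ with $Q$ symmetric. Perform steps 1–4 for $k=0,1,\dots$.

1. Set $x_{k+1}=x_k+h_k+v_k$, where
$$h_k=-Z_kB_k^{-1}Z_k^T\nabla f(x_k),\qquad v_k=-A_k(A_k^TA_k)^{-1}c(x_k).$$

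2. Choose $Z_{k+1}$ and a scalar $\beta_k$, and set $T_k=Z_k^TZ_{k+1}$.

3. Set $\bar B_k=T_k^T(B_k-\beta_kI)T_k+\beta_kI$.

4. Set $B_{k+1}=\mathcal U(\bar B_k;s_k,y_k)$, where
$$\begin{aligned}
s_k&=Z_{k+1}^T(x_{k+1}-x_k),\\
y_k&=Z_{k+1}^T\big[\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_{k+1}-Z_{k+1}s_k,\lambda_{k+1})\big],\\
\lambda_{k+1}&=(A_{k+1}^TA_{k+1})^{-1}A_{k+1}^T\nabla f(x_{k+1}).
\end{aligned}$$

□

Substitution in either update formula shows that, for $\tau\neq0$ and invertible $S$,

$$\mathcal U(B;\tau s,\tau y)=\mathcal U(B;s,y),\qquad
\mathcal U(S^TBS;S^{-1}s,S^Ty)=S^T\mathcal U(B;s,y)S. \tag{2}$$

This explains why the bases do not matter. Replace each $Z_k$ by $Z_kR_k$ with $R_k$ orthogonal, keeping $Q$ and the $\beta_k$. Suppose that $B_k$ becomes $R_k^TB_kR_k$, as it does for $k=0$. Then $x_{k+1}$ is unchanged, and $(\bar B_k,s_k,y_k)$ becomes $(R_{k+1}^T\bar B_kR_{k+1},R_{k+1}^Ts_k,R_{k+1}^Ty_k)$. By (2), $B_{k+1}$ becomes $R_{k+1}^TB_{k+1}R_{k+1}$. By induction, all the iterates are unchanged.

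## 3 Superlinear convergence of the Byrd-Schnabel algorithm

The assumptions are those of [7].

**A1:** Problem (1) has a local minimizer at $x_*$.

**A2:** Near $x_*$, $f$ and $c$ have Lipschitz continuous second derivatives.

**A3:** The columns of $A_*=A(x_*)$ are linearly independent.

**A4:** $W_*=\nabla_x^2L(x_*,\lambda_*)$ is positive definite on $null(A_*^T)$, where $\nabla f(x_*)=A_*\lambda_*$.

Let $P(x)$ be the orthogonal projector onto $null(A(x)^T)$, and write $P_*=P(x_*)=Z_*Z_*^T$ with $Z_*$ an orthonormal basis. By section 2 we may take $Z_k=Z(x_k)$, where $Z(x)$ is any Lipschitz orthonormal basis near $x_*$ with $Z(x_*)=Z_*$. One such basis is $P(x)Z_*(Z_*^TP(x)Z_*)^{-1/2}$. All comparisons of $B_k$ with the reduced Hessian refer to these coordinates.

To measure the error in $B_k$, put

$$H_*=Z_*^TW_*Z_*,\qquad M=H_*^{-1/2},\qquad \|X\|_M=\|MXM\|_F,\qquad
\theta(B,s)=\frac{\|M(B-H_*)s\|}{\|M^{-1}s\|},$$

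with $\theta(B,0)=0$. Then $\theta(B,s)\le\|B-H_*\|_M$. Let $\mathcal B$ be the set of symmetric $B$ with $\|B-H_*\|_M\le\frac14$. It is a compact set of positive definite matrices.

**Lemma 3.1** *For every $B\in\mathcal B$ and every $s$,*

$$\|\mathcal U(B;s,H_*s)-H_*\|_M^2\le\|B-H_*\|_M^2-\theta(B,s)^2.$$

**Proof.** The case $s=0$ is trivial. Otherwise apply (2) with $S=MR$, where $R$ is orthogonal and $S^{-1}s$ is a multiple of the first coordinate vector. This preserves all three terms and reduces us to $H_*=I$ and $s=(1,0,\dots,0)^T$. Splitting off the first row and column, we read from the update formulas that

$$B-I=\begin{pmatrix}a&b^T\\ b&G\end{pmatrix},\qquad
\mathcal U(B;s,s)-I=\begin{pmatrix}0&0\\0&G-\omega bb^T\end{pmatrix},$$

where $\omega=0$ for DFP and $\omega=1/(1+a)$ for BFGS. Each of $|a|$, $\|b\|$ and $\|G\|_F$ is at most $\frac14$, so

$$\|G-\omega bb^T\|_F^2\le\big(\|G\|_F+\tfrac43\|b\|^2\big)^2\le\|G\|_F^2+\big(\tfrac23+\tfrac19\big)\|b\|^2\le\|G\|_F^2+\|b\|^2.$$

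The last expression equals $\|B-I\|_F^2-(a^2+\|b\|^2)$, and $a^2+\|b\|^2=\theta(B,s)^2$. □

To measure the error in $x_k$, put

$$N=P_*-Z_*H_*^{-1}Z_*^TW_*,\qquad \|z\|_N=\|z\|+4\|Nz\|.$$

The range of $N$ lies in that of $Z_*$, and $NZ_*=0$. Therefore

$$N^2=0,\qquad \|Nz\|_N=\|Nz\|\le\tfrac14\|z\|_N. \tag{3}$$

We abbreviate $e_k=x_k-x_*$, $\sigma_k=\|e_k\|_N$ and $\theta_k=\theta(B_k,s_k)$.

**Lemma 3.2** *Given $\kappa\ge0$, there are constants $r,K>0$ with the following property. If $\sigma_k\le r$, $B_k\in\mathcal B$ and $|\beta_k|\le\kappa$, then iteration $k$ is well defined, $\bar B_k$ is positive definite, and*

$$\|e_{k+1}-Ne_k\|_N\le K(\theta_k+\sigma_k)\sigma_k, \tag{4}$$

$$\|B_{k+1}-H_*\|_M^2\le\|B_k-H_*\|_M^2-\theta_k^2+K\sigma_k. \tag{5}$$

**Proof.** The $O$-terms below refer to a single iteration with $\sigma_k$ small. Their constants are uniform over $B_k\in\mathcal B$ and $|\beta_k|\le\kappa$, because $B_k$ and $B_k^{-1}$ are bounded on $\mathcal B$.

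*The step.* Taylor expansion gives $c(x_k)=A_*^Te_k+O(\sigma_k^2)$ and

$$Z_k^T\nabla f(x_k)=Z_k^T\nabla_xL(x_k,\lambda_*)=Z_*^TW_*e_k+O(\sigma_k^2).$$

With $p_k=-B_k^{-1}Z_*^TW_*e_k$, it follows that

$$h_k=Z_*p_k+O(\sigma_k^2),\qquad v_k=-(I-P_*)e_k+O(\sigma_k^2). \tag{6}$$

Hence $e_{k+1}=P_*e_k+Z_*p_k+O(\sigma_k^2)=O(\sigma_k)$. So $Z_{k+1}=Z_*+O(\sigma_k)$, and (6) gives $s_k=p_k+O(\sigma_k^2)$. Subtracting $Ne_k=P_*e_k+Z_*H_*^{-1}B_kp_k$ from $e_{k+1}$, we obtain

$$e_{k+1}-Ne_k=-Z_*H_*^{-1}(B_k-H_*)s_k+O(\sigma_k^2).$$

Since $(B_k-H_*)s_k=O(\theta_k\|s_k\|)=O(\theta_k\sigma_k)$, this proves (4).

*The update.* We have $T_k=I+O(\sigma_k)$, $\lambda_{k+1}=\lambda_*+O(\sigma_k)$ and

$$y_k=\Big[\int_0^1Z_{k+1}^T\nabla_x^2L(x_{k+1}-\tau Z_{k+1}s_k,\lambda_{k+1})Z_{k+1}\,d\tau\Big]s_k.$$

Consequently

$$\bar B_k=B_k+O(\sigma_k),\qquad y_k=H_*s_k+O(\sigma_k\|s_k\|). \tag{7}$$

In particular, $\bar B_k$ is positive definite if $r$ is small.

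The denominators in $\mathcal U$ are positive on the compact set $\{(B,u,H_*u):B\in\mathcal B,\ \|u\|=1\}$. So $\mathcal U$ is defined, and has a bounded derivative, within some fixed distance of this set. If $s_k\ne0$, divide $s_k$ and $y_k$ by $\|s_k\|$, as (2) allows. Then (7) and the mean value theorem show that, for small $r$, $B_{k+1}$ is defined and

$$B_{k+1}=\mathcal U(B_k;s_k,H_*s_k)+O(\sigma_k).$$

If $s_k=0$, this equation is the first part of (7). Subtract $H_*$, take squared norms and apply Lemma 3.1 to obtain (5). □

**Theorem 3.3** *Assume A1–A4 and let $\kappa\ge0$. For every sufficiently small $\delta>0$ there is an $\varepsilon>0$ with the following property. Suppose that $|\beta_k|\le\kappa$ for all $k$, that $\|x_0-x_*\|\le\varepsilon$, and that*

$$\|Q-W_*\|\le\delta/\|M\|_F^2\qquad\text{or}\qquad\|B_0-H_*\|_M\le\delta.$$

*Then the algorithm, with either update, is well defined. For all $k$, the matrices $B_k$ and $\bar B_k$ are positive definite and $\|B_k-H_*\|_M\le2\delta$. The iterates converge to $x_*$ 2-step Q-superlinearly; in fact*

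$$\|x_{k+2}-x_*\|\le\gamma_k\|x_k-x_*\|\qquad\text{with}\qquad\sum_k\gamma_k^2<\infty.$$

**Proof.** Take $r$ and $K$ from Lemma 3.2, and define

$$V_k=\|B_k-H_*\|_M^2+2K\sigma_k,\qquad \rho_k=K(\theta_k+\sigma_k).$$

Let $\delta$ be so small that $2\delta\le\frac14$, $2\delta^2\le Kr$ and $2K\delta+2\delta^2\le\frac14$. Since $B_0-H_*=Z_0^T(Q-W_*)Z_0+O(\varepsilon)$, either hypothesis gives $\|B_0-H_*\|_M\le\delta+O(\varepsilon)$. We can therefore choose $\varepsilon$ so that $V_0\le4\delta^2$.

Suppose that $V_k\le4\delta^2$. Then $\theta_k\le\|B_k-H_*\|_M\le2\delta$ and $K\sigma_k\le2\delta^2$, so Lemma 3.2 applies and $\rho_k\le\frac14$. By (3) and (4),

$$\sigma_{k+1}\le\big(\tfrac14+\rho_k\big)\sigma_k\le\tfrac12\sigma_k. \tag{8}$$

Adding $2K\sigma_{k+1}\le K\sigma_k$ to (5) gives

$$V_{k+1}\le V_k-\theta_k^2. \tag{9}$$

By induction, $V_k\le4\delta^2$, (8) and (9) hold for all $k$. This proves the assertions about the matrices and shows that $x_k\to x_*$.

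Summing (9) gives $\sum\theta_k^2\le V_0$, and with (8) this yields $\sum\rho_k^2<\infty$. Because $N^2=0$,

$$e_{k+2}=(e_{k+2}-Ne_{k+1})+N(e_{k+1}-Ne_k).$$

Hence $\sigma_{k+2}\le(\rho_{k+1}+\rho_k)\sigma_k$ by (3), (4) and (8). Take $\gamma_k=(1+4\|N\|)(\rho_{k+1}+\rho_k)$. □

**Remark on the norms.** In the 2-norm, Theorem 3.3 shows that $\|Q-W_*\|\le\delta$ implies $\|B_k-H_*\|\le2\|H_*\|\|M\|_F^2\,\delta$, for small $\delta$ and suitable $\varepsilon$. Theorem 3.7 of [7] prints the bound $2\delta$ with no subscript on the norm. In the 2-norm a larger constant can be necessary, as the following example shows.

On $R^3$ let $f(\xi)=\frac12(\xi_1^2+9\xi_2^2)$ and $c(\xi)=\xi_3$. Let every $Z_k$ consist of the first two coordinate vectors, and take $Q=W_*+\delta I$. There are feasible points $x_0$ arbitrarily near $x_*=0$ for which $s_0$ is a nonzero multiple of $(3,1)^T$. The DFP update then gives

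$$B_1-H_*=\delta\,\Pi^T\Pi,\qquad \Pi=I-\frac{s_0y_0^T}{y_0^Ts_0}=\begin{pmatrix}1/2&-3/2\\-1/6&1/2\end{pmatrix},$$

so $\|B_1-H_*\|=\frac{25}{9}\delta$ for every $\delta>0$. This affects only the constant. The convergence assertion of [7] is contained in Theorem 3.3 without change.

## 4 Concluding remarks

The same proof covers the three variants discussed in [7], under the hypotheses of Theorem 3.3.

The first variant, from [4], replaces $v_k$ by $\bar v_k=-A_k(A_k^TA_k)^{-1}c(x_k+h_k)$. Since $A_k^Th_k=0$, we have $\bar v_k=v_k+O(\sigma_k^2)$. Thus (6) still holds, and so do Lemma 3.2 and Theorem 3.3.

For this variant, Coleman and Liao deduce from a theorem of Byrd [2] that the midpoints $x_k+h_k$ converge Q-superlinearly. Here is a direct proof. Put $w_k=x_k+h_k-x_*$, which is $O(\sigma_k)$. Expanding $c(x_*+w_k)$ gives

$$e_{k+1}=w_k+\bar v_k=P_*w_k+O(\sigma_k\|w_k\|),$$

and in particular $\sigma_{k+1}=O(\|w_k\|)$. By (4) and (6),

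$$w_{k+1}=e_{k+2}-\bar v_{k+1}=(N+I-P_*)e_{k+1}+O(\rho_{k+1}\sigma_{k+1}).$$

Since $(N+I-P_*)P_*=0$, we conclude that $\|w_{k+1}\|=O\big((\sigma_k+\rho_{k+1})\|w_k\|\big)$. The factor $\sigma_k+\rho_{k+1}$ tends to zero, so the midpoints converge 1-step Q-superlinearly.

The second variant uses the secant pair of Coleman and Conn [6],

$$s_k=Z_k^T(x_{k+1}-x_k),\qquad y_k=Z_k^T\big[\nabla_xL(x_k+h_k,\lambda_k)-\nabla_xL(x_k,\lambda_k)\big],$$

and applies the transformation of step 3 after the update. Here $h_k=Z_ks_k$, so the expansions of $s_k$ and $y_k$ in Lemma 3.2 hold as before. The transformation changes the updated matrix by $O(\sigma_k)$. Thus (4) and (5) remain valid, and the 2-step rate follows.

The third variant, due to Coleman [5], replaces $\beta_kI$ in step 3 by a symmetric matrix $C_k$. If $\|C_k\|\le\kappa$ and the bases used are $Z_k=Z(x_k)$, then (7) is unchanged, and Theorem 3.3 again holds.

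## References

[1] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

[2] R. H. Byrd. On the convergence of constrained optimization methods with accurate Hessian information on a subspace. *SIAM Journal on Numerical Analysis*, 27:141–153, 1990.

[3] R. H. Byrd and J. Nocedal. An analysis of reduced Hessian methods for constrained optimization. *Mathematical Programming*, 49:285–323, 1991.

[4] R. H. Byrd and R. B. Schnabel. Continuity of the null space basis and constrained optimization. *Mathematical Programming*, 35:32–41, 1986.

[5] T. F. Coleman. On characterizations of superlinear convergence for constrained optimization. In E. L. Allgower and K. Georg, editors, *Computational Solution of Nonlinear Systems of Equations*, pages 113–133. American Mathematical Society, 1990.

[6] T. F. Coleman and A. R. Conn. On the local convergence of a quasi-Newton method for the nonlinear programming problem. *SIAM Journal on Numerical Analysis*, 21:755–769, 1984.

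[7] T. F. Coleman and A.-P. Liao. On the local convergence of the Byrd-Schnabel algorithm for constrained optimization. Technical Report TR 92-1268, Department of Computer Science, Cornell University, 1992.

[8] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[9] A. Griewank and Ph. L. Toint. Local convergence analysis for partitioned quasi-Newton updates. *Numerische Mathematik*, 39:429–448, 1982.

[10] Q. Jin and A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. arXiv:2003.13607, 2020.

[11] D. Kovalev, R. M. Gower, P. Richtárik, and A. Rogozin. Fast linear convergence of randomized BFGS. arXiv:2002.11337, 2020.

[12] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[13] M. J. D. Powell. The convergence of variable metric methods for nonlinearly constrained optimization calculations. In O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, editors, *Nonlinear Programming 3*, pages 27–63. Academic Press, 1978.
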